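# The Optimal Round Complexity of Federated Learning with Client Subsampling, Data Heterogeneity, and Relaxed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex Federated Learning (FL) with $N$ heterogeneous, $(L_0,L_1)$-smooth clients, of which $S$ are sampled in each round. Crawshaw, Bao and Liu showed that their algorithm EPISODE++ finds an $\epsilon$-stationary point with linear speedup in $O(\epsilon^{-3})$ rounds. We determine the minimax number of rounds up to a universal constant, jointly in the smoothness, heterogeneity, noise and participation parameters. The upper bound is attained by a new algorithm, CENSUS. It keeps linear speedup with $O(\epsilon^{-2})$ rounds, uses stateless clients, and needs only bounded variance. The lower bound holds for all randomized algorithms, even with almost surely bounded noise and even when $L_0=0$. Together, the bounds show that relaxed smoothness changes the price of subsampling. As the product of $L_1$ and the heterogeneity level grows, this price rises from $\sqrt N/S$ to the coupon-collector factor $N\log N/S$, and we identify the whole transition.

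**Table 1:** Rounds needed to find an $\epsilon$-stationary point with constant probability. Each sampled client computes $I$ stochastic gradients per round. Here $\ell=L_0+L_1\epsilon$, $\Gamma_1\asymp L_0+L_1(\kappa+\rho\sigma)$, and $K\asymp\lceil\log(RN)/\log\frac N{N-S}\rceil$. The quantities $\chi$ and $\tau(\zeta)$ are defined in Section 3, and both are $O(K)$.

| Method | Rounds $R$ | Setting |
|---|---|---|
| SCAFFOLD-M [4] | $\frac{\Delta L_0}{\epsilon^2}\big(1+\frac{N^{2/3}}S+\frac{\sigma^2}{SI\epsilon^2}\big)$ | $L_1=0$ |
| Clipped RR-CLI [7] | $\frac{\Delta\ell}{\epsilon^2}\frac NS$ | Reshuffled clients, full passes over local data |
| EPISODE++ [6], leading terms | $\frac{\Delta\Gamma_1}{\epsilon^2}\big(K+\frac{\sigma+L_0/(L_1\rho)}\epsilon\big)+\frac{\Delta L_0\sigma^2}{SI\epsilon^4}$ | Assumption 1, $\epsilon\lesssim\frac{L_0}{L_1\rho}$ |
| CENSUS (Theorem 1) | $\frac{\Delta\ell}{\epsilon^2}\big(1+\chi+\frac{\sigma^2}{SI\epsilon^2}\big)+\tau(\zeta)$ | Assumption 2 (weaker) |
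| Lower bound (Theorem 2) | Same as CENSUS | Assumption 1, all algorithms |

## 1 Introduction

In FL, a server trains a model on data held by many clients. Their data distributions differ, and few of them are available in any one round. For recurrent networks and related models there is a further difficulty: the curvature of the loss grows with its gradient norm. Relaxed smoothness [17] models this behavior.

Crawshaw, Bao and Liu [6] gave the first guarantee covering all three features. Their algorithm EPISODE++ has linear speedup in the number of sampled clients. However, their bound requires order $\epsilon^{-3}$ rounds even with exact gradients. It assumes almost surely bounded noise, $\epsilon\lesssim L_0/(L_1\rho)$, and an initial gradient from every client. Their lower bound concerns clipped minibatch SGD alone, so it leaves the complexity of the problem open.

We determine this complexity. Our contributions are as follows.

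- We introduce CENSUS, which reduces the number of rounds from $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$ and removes the three requirements above. Linear speedup persists up to $I\asymp\epsilon^{-2}$, compared with $I\asymp\epsilon^{-1}$ in [6]. The high-probability bound has no logarithm of the horizon.
- We prove a matching lower bound under the assumptions of [6]. It allows arbitrary randomization, adaptive local steps and client memory.
- We quantify the interaction between relaxed smoothness and heterogeneity. At high accuracy and with $S\le N/2$, subsampling costs a factor $\sqrt N(1+L_1\kappa/L_0)/S$ until this reaches $N/S$. The factor then grows logarithmically in $L_1\kappa/L_0$ and saturates at $N\log N/S$.

## 2 Related Work

**Federated Learning.** For smooth clients, the subsampling factor is $(N/S)^{2/3}$ for SCAFFOLD [10] and $1+N^{2/3}/S$ for its momentum version [4]. Recursive variance reduction gives faster rates when the stochastic gradients are themselves smooth [13, 14]. We make no such assumption.

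**Relaxed Smoothness.** EPISODE [5] treats heterogeneous clients with full participation, and EPISODE++ [6] adds subsampling. Demidovich et al. [7] obtain an $\epsilon^{-2}$ rate in a different model. There, each client appears exactly once per epoch, makes a full pass over a finite dataset, and has a loss that is bounded below. On a single machine, SPIDER [8] has been extended to relaxed smoothness [3, 16], and Liang and Luo [11] established the optimal sample complexity for $L_0>0$ under moment bounds on the noise. CENSUS borrows normalized steps from these works, nested reference points from SNVRG [18], and a confidence-boosting rule from [9, 12].

**Lower Bounds.** Our construction builds on the chains of [1, 2]. The closest work is that of Peng, Tang and Jia [15], who prove the $\sqrt n$ lower bound for individually smooth finite sums. They spread each hidden direction over all components and combine it with a radial map and a threshold gate. We use that architecture. They also describe related work of Jin (2026) on bounded noise. The product cutoff in our instance is a form of the smoothed indicator of [1] and appears in [11], as does the use of cancelling linear terms to make components relaxed smooth.

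We add two ingredients. A simplex encoding can keep a direction hidden until almost every client has been sampled. A damping scheme enforces relaxed smoothness and the pointwise heterogeneity bound for every client, including when $L_0=0$ or $\kappa=0$.

## 3 Problem Setup

Let $N\ge2$ and $f=\frac1N\sum_{i=1}^Nf_i$, with each $f_i:\mathbb R^d\to\mathbb R$ twice differentiable. A function $h$ is $(L_0,L_1)$-smooth if $\|\nabla^2h\|\le L_0+L_1\|\nabla h\|$ everywhere. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The following is Assumption 1 of [6], with the minimum in (i) read as an infimum.

**Assumption 1.** (i) $f(x_0)-\inf f\le\Delta$. (ii) $f$ and all $f_i$ are $(L_0,L_1)$-smooth. (iii) $\|\nabla f_i\|\le\kappa+\rho\|\nabla f\|$ everywhere and for all $i$, where $\kappa\ge0$ and $\rho\ge1$. (iv) Stochastic gradients use fresh samples, are unbiased, and have error at most $\sigma$ almost surely.

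Our upper bound needs less.

**Assumption 2.** Parts (i) and (ii) hold, and $(\frac1N\sum_i\|\nabla f_i\|^2)^{1/2}\le\kappa+\rho\|\nabla f\|$. Stochastic gradients use fresh samples, are unbiased, and have variance at most $\sigma^2$.

**Algorithms.** In each round, a set of $S$ clients is drawn uniformly and independently of the past. Each sampled client makes up to $I$ gradient queries. A query may depend on a shared random seed, the sets sampled so far, all answers from earlier rounds, and that client's earlier answers in the current round.

**Complexity parameters.** Define
$$\ell=L_0+L_1\epsilon,\qquad T_0=\frac{\Delta\ell}{\epsilon^2},\qquad\zeta=\rho+\frac\kappa\epsilon,\qquad\beta=\frac{L_0+L_1\zeta\epsilon}\ell\in[1,\zeta].$$
We assume $T_0\ge1$, enlarging $\Delta$ if necessary. At points where $\|\nabla f\|=\epsilon$, the ratio of the client gradient bound to the global gradient is $\zeta$, and the ratio of the curvature bounds is $\beta$. Next let
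$$\lambda=\log\frac N{N-S},\qquad\tau(b)=\frac1\lambda\log\Big(1+\frac{\min\{b,N\}^2}N\Big),$$
with $\tau\equiv0$ if $S=N$. Estimating an average over clients to relative accuracy $1/b$ takes about $1+\tau(b)$ rounds. Finally, let $b_*$ be the median of $\beta,\sqrt N,\zeta$, and set
$$\chi=\frac\beta{b_*}\tau(b_*),\qquad R_\star=T_0\Big(1+\chi+\frac{\sigma^2}{SI\epsilon^2}\Big)+\tau(\zeta).$$
For $S\le N/2$ we have $\lambda\asymp S/N$, so $\chi$ has the following order.

| $\zeta\le\sqrt N$ | $\beta\le\sqrt N\le\zeta$ | $\sqrt N\le\beta\le N$ | $\beta\ge N$ |
|---|---|---|---|
| $\beta\zeta/S$ | $\beta\sqrt N/S$ | $\frac NS\log(1+\beta^2/N)$ | $\frac NS\log N$ |

## 4 Algorithm and Convergence Analysis

### 4.1 Main Challenges and Algorithm Design

There are three obstacles to reaching $R_\star$.

First, gradient differences at nearby points vary little across clients, but their stochastic noise is not small. Summing consecutive differences would accumulate this noise. We therefore organize the differences on a binary tree, and estimate the rare long-range ones more accurately.

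Second, averaging all replies leaves a sampling error even after every client has been seen. We instead give equal weight to each *distinct* client. The sampling variance then decays exponentially after about $N/S$ rounds.

Third, client curvature has no uniform bound. We use normalized steps and control the errors relative to the gradient norms along the whole trajectory.

Write $V_n(m)=\frac{n-m}{m(n-1)}$, which decreases in $m$.

> **Algorithm 1** $\mathrm{Poll}(x,x',b,\nu)$
>
> The target of client $i$ is $d_i=\nabla f_i(x)-\nabla f_i(x')$, or $d_i=\nabla f_i(x)$ if $x'=\emptyset$.
>
> 1. Run $q=\lceil1+128\tau(b)+768\sigma^2/(SI\nu^2)\rceil$ rounds. Each sampled client returns a minibatch estimate of $d_i$, using $\lfloor I/2\rfloor$ samples at each point ($I$ samples if $x'=\emptyset$).
> 2. Let $n_i$ be the number of replies of client $i$, $\hat d_i$ their average, and $U=\{i:n_i\ge1\}$.
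> 3. If $V_N(|U|)\le b^{-2}$ and $\frac{6\sigma^2}{I|U|^2}\sum_{i\in U}\frac1{n_i}\le\nu^2$, return $\frac1{|U|}\sum_{i\in U}\hat d_i$. Otherwise discard this attempt and go to step 1.

The procedure $\mathrm{Poll}_k$ makes $k$ independent calls to Poll. It returns the output that is the center of the smallest ball containing more than half of the $k$ outputs.

> **Algorithm 2** CENSUS
>
> For $t=0,\dots,T-1$:
>
> 1. Let $j=j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$.
> 2. If $j=J$, set $g_t=\mathrm{Poll}_k(x_t,\emptyset,b_J,\nu_J)$.
> 3. If $j<J$, set $g_t=g_{t-2^j}+\mathrm{Poll}_k(x_t,x_{t-2^j},b_j,\nu_j)$.
> 4. Set $x_{t+1}=x_t-\gamma g_t/\|g_t\|$, with $0/0=0$.

Let $T$ be the smallest power of two with $T\ge128T_0$. Let $2^J$ be the largest power of two not exceeding $\min\{T,\zeta/\beta\}$. With $c_0=10^{-4}$ and $m_j=\min\{2^j\beta/b_*,\,b_*/(2^j\beta)\}$, set
$$\gamma=\frac\epsilon{16\ell},\quad k=\Big\lceil\log_2\frac2\delta\Big\rceil,\quad\nu_j=c_02^{-j/3}\epsilon,\quad b_J=\frac{2\zeta}{c_0},\quad b_j=\frac{2^j\beta}{c_0m_j^{1/6}}\ \ (j<J).$$

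### 4.2 Convergence Result

**Theorem 1.** *Let Assumption 2 hold, and let $I\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, CENSUS stops within $O(R_\star\log\frac2\delta)$ rounds and satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|\le\epsilon.$$
*The implied constant is universal. For $I=1$, the choice $J=0$ gives the same statement with $\chi$ replaced by $\tau(\zeta)$.*

Since $\tau(\zeta)\le\tau(N)$, substitution gives the following.

**Corollary 1.** *Suppose also that $T_0\ge\tau(N)$ and $2\le I\le\frac{\sigma^2}{S\epsilon^2(1+\chi)}$. Then $RI=O\big(\frac{\Delta\ell\sigma^2}{S\epsilon^4}\log\frac2\delta\big)$. For the largest such $I$, $R=O\big(\frac{\Delta\ell(1+\chi)}{\epsilon^2}\log\frac2\delta\big)$.*

To compare with [6], fix $\delta$. The step size restrictions in their Theorem 1 force $R$ to be at least of the order shown in Table 1. In their range of $\epsilon$ we have $\ell\asymp L_0$, and always $\chi,\tau(\zeta)\le\tau(N)=O(K)$. Our bound is therefore never larger, up to a constant. It removes the $\epsilon^{-3}$ term and replaces $\Gamma_1K$ by $L_0(1+\chi)$.

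### 4.3 Proof Sketch

The first step is a guarantee for a single poll.

**Lemma 1.** *Let $b\ge1$, $\bar d=\frac1N\sum_id_i$ and $D^2=\frac1N\sum_i\|d_i\|^2$. Each attempt of Poll is accepted with probability at least $1/2$. The output $\hat d$ satisfies $\mathbb E\|\hat d-\bar d\|^2\le D^2/b^2+\nu^2$.*

Put $W_t=\epsilon+\|\nabla f(x_t)\|$. The value of $D$ at step $t$ may be very large, but it is controlled by the sum of $W_s$ over an interval of length $2^{j(t)}$. Intervals of the same level are disjoint. Hence the total nominal error is a small fraction of $\sum_tW_t$ on every trajectory, and the descent inequality absorbs it.

Some polls exceed their nominal error. We bound the expected total excess and apply Markov's inequality once, which avoids a union bound over time. The costs of the levels are bounded by geometric series. Appendix A gives the full proof.

## 5 Lower Bound for All Algorithms

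**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $L_0,L_1,\kappa,\sigma\ge0$, $\rho\ge1$, $1\le S\le N$ and $I\ge1$. Suppose*
$$\zeta\ge1/c,\qquad0<\epsilon\le c\max\big\{\Delta L_1,\sqrt{\Delta L_0/\rho}\big\}.$$
*In sufficiently large dimension, every algorithm has an instance satisfying Assumption 1 on which, with probability at least $3/4$, it queries no $\epsilon$-stationary point in its first $\lfloor cR_\star\rfloor$ rounds.*

An output point can be queried in one extra round, and CENSUS queries each of $x_0,\dots,x_{T-1}$. The two theorems therefore match.

**Corollary 2.** *Under the conditions of Theorem 2 with $I\ge2$, the minimax number of rounds needed to query an $\epsilon$-stationary point with probability $2/3$ is $\Theta(R_\star)$. This holds under either Assumption 1 or Assumption 2.*

Some condition on $\zeta$ is needed, since identical clients with large $I$ can solve the problem in one round. For bounded $\rho$, the condition on $\epsilon$ excludes only the range in which $x_0$ is already $O(\epsilon)$-stationary [11, Remark 4].

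The hard instance is a chain of hidden directions $u_1,\dots,u_T$. Client $i$ sees $u_t$ only through $u_t+b\eta_{i,t}$, where the $\eta_{i,t}$ form a regular simplex. Finding each direction takes $\Omega(1+\tau(b))$ rounds, regardless of $I$. This masking multiplies the curvature of a client by $b$. Relaxed smoothness permits that if the client's gradient is large, so we add large terms that cancel in the average.

The main difficulty is that $f$ is bounded below, so its gradient must become small somewhere. When $L_0=\kappa=0$, all client gradients and Hessians must shrink with it. We construct one weight $\omega$ that governs all of them. The proof is in Appendix B.

## 6 Conclusion

The round complexity of the problem posed in [6] is $\Theta(R_\star)$, and a method with stateless clients attains it. CENSUS needs to know the problem parameters, and we have not evaluated it experimentally. We do not claim optimality for $I=1$ or in the dependence on $\delta$. The hard instances are high-dimensional, and their client objectives may be unbounded below, as Assumption 1 permits.

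## A Deferred Proofs of the Upper Bound

### A.1 Notation and Preliminaries

Let $W(x)=\epsilon+\|\nabla f(x)\|$, and write $\mathrm{rms}(d_i)=(\frac1N\sum_i\|d_i\|^2)^{1/2}$.

Suppose $S<N$, and let $X$ be the number of distinct clients sampled in $q$ rounds. A given client is sampled with probability $p=1-e^{-\lambda q}$. Two given clients are both missed with probability $\big(\frac{(N-S)(N-S-1)}{N(N-1)}\big)^q\le(1-p)^2$. Hence
$$\mathbb EX=Np,\qquad\operatorname{Var}X\le Np(1-p).\tag{1}$$

### A.2 Auxiliary Lemmas

**Lemma 2.** *We have $\mathrm{rms}(\nabla f_i(x))\le\zeta W(x)$. If $\|y-x\|\le\gamma$, then*
$$\mathrm{rms}(\nabla f_i(y)-\nabla f_i(x))\le\beta W(x),\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\gamma{16}W(x).$$

*Proof.* The first claim follows from $\kappa+\rho\|\nabla f\|\le\zeta W$. Next, $\|\nabla^2f\|\le(\ell/\epsilon)W$, so Grönwall's inequality gives $W\le e^{1/16}W(x)\le2W(x)$ on the segment $[x,y]$. Taylor's formula then gives the last claim. Finally,
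$$\mathrm{rms}(\nabla^2f_i)\le L_0+L_1(\kappa+\rho\|\nabla f\|)\le\beta(\ell/\epsilon)W.$$
Integrating along the segment with Minkowski's inequality gives the second claim. ∎

**Lemma 3.** *For $r\ge1$, $\tau(rb)\le r^2\tau(b)$. If $r>0$ and $rb_*\in[\beta,\zeta]$, then*
$$\tau(rb_*)\le3r\min\{r,1/r\}^{1/2}\,\tau(b_*).$$

*Proof.* The first claim is Bernoulli's inequality. The second is trivial for $r=1$.

If $r<1$, then $b_*>\beta$, so $b_*\le\sqrt N$. Thus $\tau(rb_*)\le r^2b_*^2/(N\lambda)\le2r^2\tau(b_*)$.

If $r>1$, then $b_*<\zeta$, so $y=\min\{b_*,N\}^2/N\ge1$. Thus $\log(1+r^2y)\le(1+2\log_2r)\log(1+y)\le3\sqrt r\log(1+y)$. ∎

### A.3 Proof of Lemma 1

*Error.* Each reply has variance at most $6\sigma^2/I$, and acceptance depends only on the sampled sets. Given these sets, the output has mean $|U|^{-1}\sum_{i\in U}d_i$ and variance at most $\nu^2$.

The acceptance rule is invariant under permutations of the clients. So, given acceptance and $|U|=m$, the set $U$ is uniform. By the variance formula for sampling without replacement, the mean over $U$ has mean squared error at most $V_N(m)D^2\le D^2/b^2$.

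*Acceptance.* If $S=N$, both tests always pass. Let $S<N$ and $B=\min\{b,N\}$. The choice of $q$ gives
$$\frac p{1-p}\ge(1+B^2/N)^{128}-1\ge\frac{128B^2}N.$$
By (1), the event $\mathcal G=\{|U|\ge Np/2\}$ fails with probability at most $\frac{4(1-p)}{Np}\le\frac1{32}$.

If $b\le N$, then $\mathbb E[V_N(|U|)\mathbf 1_{\mathcal G}]\le\frac{4(1-p)}{Np}\le\frac1{32b^2}$. If $b>N$, then $\mathbb P(|U|<N)\le N(1-p)\le\frac1{128}$. In both cases, the probability that $\mathcal G$ holds and the first test fails is at most $1/32$.

Each $n_i$ is binomial with mean $\mu=qS/N$, and $p\ge1-e^{-\mu}\ge\min\{\mu,1\}/2$. Since $\mathbb E\frac1{n_i+1}\le1/\mu$,
$$\mathbb E[\mathbf 1_{n_i\ge1}/n_i]\le\min\{p,2/\mu\}\le8p^2/\mu.$$
Therefore $\mathbb E[\mathbf 1_{\mathcal G}|U|^{-2}\sum_{i\in U}1/n_i]\le32/(qS)$. By Markov's inequality, the probability that $\mathcal G$ holds and the second test fails is at most $1/4$. The total failure probability is below $1/2$. ∎

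**Corollary 3.** *Let $s=D/b+\nu$ and $k\ge2$. The error $e$ of $\mathrm{Poll}_k$ satisfies $\mathbb E(\|e\|-12s)_+\le12s\,2^{-k}$.*

*Proof.* Suppose more than half of the outputs lie within $r$ of $\bar d$. Then the selected ball has radius at most $2r$ and contains one of them, so $\|e\|\le3r$. Each output is farther than $r$ from $\bar d$ with probability at most $s^2/r^2$. A union bound over subsets of outputs gives $\mathbb P(\|e\|>vs)\le(6/v)^k$ for $v\ge12$. Integrate over $v$. ∎

### A.4 Proof of Theorem 1

Write $W_t=W(x_t)$ and $\Sigma=\sum_{t<T}W_t\ge\epsilon T$. All iterates lie in a fixed ball, so $\Sigma$ is bounded. Let $e_t$ be the error of $\mathrm{Poll}_k$ at step $t$, and let $D_t$ be the rms of its targets. Define
$$s_t=\frac{D_t}{b_{j(t)}}+\nu_{j(t)},\qquad Y=\sum_{t<T}2^{j(t)}(\|e_t\|-12s_t)_+.$$
Note that $s_t$ is determined before step $t$ begins.

**Bounding the nominal error.** If $j=j(t)<J$, Lemma 2 gives
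$$\frac{2^jD_t}{b_j}\le c_0m_j^{1/6}\sum_{r=t-2^j}^{t-1}W_r.$$
If $j(t)=J$, compare $x_t$ with the iterate that minimizes $W_r$ over $t\le r<t+2^J$. Lemma 2 gives $D_t\le(\zeta2^{-J}+\beta)\sum_{r=t}^{t+2^J-1}W_r$. Since $2^J\beta\le\zeta$,
$$\frac{2^JD_t}{b_J}\le c_0\sum_{r=t}^{t+2^J-1}W_r.$$
Within each level, these intervals are disjoint subsets of $[0,T)$. Level $j$ has at most $T2^{-j}$ steps. Also $\sum_jm_j^{1/6}\le2/(1-2^{-1/6})<19$ and $\sum_j2^{-j/3}<5$. So on every trajectory,
$$\sum_{t<T}2^{j(t)}s_t\le20c_0\Sigma+5c_0\epsilon T\le\Sigma/400.\tag{2}$$
Applying Corollary 3 conditionally on the past, and then (2), gives
$$\mathbb EY\le2^{-k}\,\mathbb E\Sigma/32.\tag{3}$$

**Descent.** Unrolling the recursion for $g_r$ shows that $g_r-\nabla f(x_r)$ is the sum of those $e_t$ with $t\le r<t+2^{j(t)}$. By (2),
$$\sum_{t<T}\|g_t-\nabla f(x_t)\|\le\sum_{t<T}2^{j(t)}\|e_t\|\le\Sigma/32+Y.$$
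Lemma 2 and the inequality $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$ give
$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|g_t-\nabla f(x_t)\|+\gamma W_t/16.$$
Sum over $t$ and use $\Delta/\gamma\le\epsilon T/8$ to obtain
$$\tfrac78\Sigma\le\tfrac98\epsilon T+2Y.\tag{4}$$
By (3) and (4), $\mathbb E\Sigma\le2\epsilon T$, and hence $\mathbb EY\le2^{-k}\epsilon T/16$. Thus $Y\le\epsilon T/4$ with probability at least $1-2^{-k}$. On this event (4) gives $\Sigma\le2\epsilon T$, which is the claimed gradient bound.

**Counting rounds.** Let $q_j$ be the length of an attempt at level $j$. Set $Q=\sum_{t<T}q_{j(t)}\le T\sum_j2^{-j}q_j$. The constant and noise terms in $q_j$ contribute $O(T+T\sigma^2/(SI\epsilon^2))$, because $2^{-j}\nu_j^{-2}=2^{-j/3}/(c_0\epsilon)^2$.

For $j<J$, Lemma 3 gives
$$2^{-j}\tau(b_j)\le2^{-j}c_0^{-2}m_j^{-1/3}\tau(2^j\beta)\le3c_0^{-2}m_j^{1/6}\chi.$$
These levels therefore contribute $O(T\chi)$. The top level contributes $O(T2^{-J}\tau(\zeta))$. If $2^J=T$, this is $O(\tau(\zeta))$. Otherwise $2^J>\zeta/(2\beta)$, and Lemma 3 bounds it by $O(T\chi)$. Hence $Q=O(R_\star)$.

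For $l\le k$, let $R_l$ be the total number of rounds used by the $l$-th calls to Poll over all steps. The numbers of attempts in different calls are independent geometric variables with success probability at least $1/2$. Since $R_l/Q$ is a convex combination of such variables, Jensen's inequality gives $\mathbb E(3/2)^{R_l/Q}\le3$. Therefore
$$\mathbb P\Big(\sum_lR_l>5kQ\Big)\le3^k(2/3)^{5k}\le2^{-k}.$$
The two failure probabilities sum to at most $\delta$.

For $I=1$ and $J=0$, only single-point polls are made. The same proof applies, and the top level contributes $O(T\tau(\zeta))$. ∎

## B Deferred Proofs of the Lower Bound

In this appendix $T$ is the length of a chain, and $C$ denotes a universal constant that may change between occurrences. A point is $\mathbf x=(x_1,\dots,x_T,w)\in(\mathbb R^{d_0})^T\times\mathbb R$, and the initial point is $0$.

### B.1 Hiding a Direction among Clients

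Fix $n\ge2$, $b\ge8$ and $d_0>n$. Take unit vectors $u,\eta_1,\dots,\eta_n\in\mathbb R^{d_0}$ with $u\perp\eta_i$ and $\langle\eta_i,\eta_j\rangle=-1/(n-1)$ for $i\ne j$. Then $\sum_i\eta_i=0$. Apply $T$ independent Haar orthogonal maps to obtain the *hidden vectors* $u_t,\eta_{1,t},\dots,\eta_{n,t}$ of each block $t$. Define
$$v_{i,t}=u_t+b\eta_{i,t},\quad s_t=\sqrt{1+\|x_t\|^2},\quad y_t=x_t/s_t,\quad z_t=\langle u_t,y_t\rangle,\quad z_0=1.$$
Let $\mathcal O_t$ be the open set on which $z_r<1/4$ for all $r\ge t$. Note that $\mathcal O_t\subset\mathcal O_T$.

Call a family $F_1,\dots,F_n$ *masked* if, for all $i$ and $t$, the function $F_i$ agrees on $\mathcal O_t$ with a globally defined differentiable function $F_i^{[t]}$ that is determined by $v_{i,t}$ and the hidden vectors of blocks $1,\dots,t-1$.

**Lemma 4.** *Consider $Q$ queries to a masked family. Fix in advance indices $i_m\in[n]$, labels $t_1\le\dots\le t_Q$ in $[T]$, and sets $\mathcal P_m\subset[m-1]$ such that $\mathcal P_l\subset\mathcal P_m$ whenever $l\in\mathcal P_m$. Query $m$ is a function of the answers to the queries in $\mathcal P_m$, and is answered by $\nabla F_{i_m}$. Suppose each set*
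$$U_m=\{i_l:l\in\mathcal P_m,\ t_l=t_m\}$$
*is empty or satisfies $b^2V_n(|U_m|)\ge63$. If $d_0\ge n+6400QT$, then all queries lie in $\mathcal O_T$ with probability at least $0.99$.*

*Proof.* Consider a surrogate run in which query $m$ is answered by $\nabla F_{i_m}^{[t_m]}$. Fix $m$, and write $t=t_m$ and $U=U_m$. The surrogate query is determined by the hidden vectors of blocks before $t$ and by $(v_{i,t})_{i\in U}$. Condition on these.

If $U\ne\emptyset$, let $\bar v$ be the average of $(v_{i,t})_{i\in U}$. For $i\in U$,
$$\langle u_t,v_{i,t}\rangle=1,\qquad\langle\bar v,v_{i,t}\rangle=\|\bar v\|^2=1+b^2V_n(|U|)\ge64.$$
So the projection of $u_t$ on the span of these vectors is $\bar v/\|\bar v\|^2$, which has norm at most $1/8$. If $U=\emptyset$, the projection is zero.

The remainder of $u_t$ has norm at most one. Its conditional law is rotation invariant in a subspace of dimension at least $d_0-n$. Since $\|y_t\|\le1$, Chebyshev's inequality gives $\mathbb P(z_t\ge1/4)\le64/(d_0-n)$. The same bound holds for $z_r$ with $r>t$, because $u_r$ is conditionally uniform on the sphere.

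By a union bound, with probability at least $0.99$ every surrogate query $m$ lies in $\mathcal O_{t_m}$. On this event, induction on $m$ shows that the real and surrogate runs coincide. ∎

**Lemma 5.** *Give the clients a masked family with $n=N$ and exact gradients. Let $R\le\frac T2\max\{1,10^{-10}\tau(b)\}$ and $d_0\ge N+6400RSIT$. For any algorithm, with probability at least $3/4$, all queries in the first $R$ rounds lie in $\mathcal O_T$.*

*Proof.* Let $m^*$ be the largest $m\le N$ with $b^2V_N(m)\ge63$. It exists because $V_N(1)=1$. Divide the rounds into consecutive stages. A stage ends with the first round by which it has sampled at least $m^*$ distinct clients. The stage lengths are identically distributed.

Put $c'=10^{-10}$ and $q=\lfloor c'\tau(b)\rfloor$. We claim that a stage lasts more than $q$ rounds with probability at least $0.9$. This is trivial if $q=0$. Otherwise $\tau(b)\le N^2$ forces $N\ge10^5$. With $p$ and $X$ as in (1), the bound $e^{\lambda q}\le(1+\min\{b,N\}^2/N)^{c'}$ gives
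$$\frac p{1-p}\le\frac{c'b^2}N,\qquad N(1-p)\ge\frac{\sqrt N}2\ge100.$$
By Markov's and Chebyshev's inequalities, with probability at least $0.9$ both $X\le20Np$ and $N-X\ge N(1-p)/2$ hold. In that case
$$V_N(X+1)\ge\frac{N-X}{4XN}\ge\frac{1-p}{160Np}\ge\frac{63}{b^2}.$$
Thus $X<m^*$, which proves the claim.

By Markov's inequality, with probability at least $0.8$ at least half of the first $T$ stages last more than $q$ rounds. These $T$ stages then cover the first $R$ rounds.

Condition on such a sampling sequence and on the algorithm's seed, and label each query by its stage. Within that stage, a query can depend on at most $m^*-1$ clients from earlier rounds and on its own client. So $|U_m|\le m^*$, and Lemma 4 applies. Finally, $0.8\cdot0.99>3/4$. ∎

### B.2 A Relaxed Smooth Chain

Fix the following $C^\infty$ scalar functions.

- The gate $\Gamma$ is nondecreasing. It equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
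- The link $\psi$ is nondecreasing. It equals $1+z$ for $z\le1/2$, and a constant at most $2$ for $z\ge3/5$.
- The ramp is $\Psi(r)=\int_0^r\Gamma(v+1/4)\,dv$.
- The penalty $\Theta$ vanishes on $(-\infty,2]$ and satisfies $\Theta''(s)=2\Gamma(T(s-2))$.
- The profile is $\phi(r)=\int_{-\infty}^r\phi'$. Here $\phi'$ is nondecreasing, equals $e^r$ for $r\le-3$, and equals $1$ for $r\ge-2$.

A nonnegative function $h$ on $\mathbb R$ satisfies $h'^2\le2h\sup|h''|$. Hence $\Gamma'^2\le C\Gamma$ and $\Theta'^2\le4\Theta$. Also,
$$0\le\phi''\le C\phi',\quad|\phi'''|\le C\phi',\quad\phi''+\phi'^2\ge e^{-3}\phi',\quad\phi(-2)\le2,\quad\phi(1)\le5.\tag{5}$$

Define
$$P=\sqrt{1+w^2}-2\Psi\big(\langle u_T,x_T\rangle-s_T/4\big),\qquad\varrho=\Big(1+\sum_t\Theta(s_t)\Big)^{1/2},$$
$$G=P+\varrho-\sum_{t=1}^T\Gamma(z_{t-1})\psi(z_t),\qquad E=P+\Big(1+\sum_t\|x_t\|^2\Big)^{1/2}.$$
The global objective and the weight are
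$$F=T\phi(G/T),\qquad\omega(\mathbf x)=\phi'(E(\mathbf x/T))\in(0,1].$$
The function $G$ has no small gradients, and composing with $\phi$ makes it bounded below. The envelope $E$ tracks $G$ on large scales, but involves no hidden vector on $\mathcal O_T$.

For the clients, define
$$H_i=\sum_{t=1}^T\Gamma(z_{t-1})\prod_{r=t}^T(1-\Gamma(z_r))\,\langle\eta_{i,t},y_t\rangle,$$
$$a=\phi'(E)\,M(w,1+\phi(E)),\qquad M(w,\Lambda)=\frac{w\Lambda}{\sqrt{w^2+\Lambda^2}}.$$
Choose numbers $\alpha_i$ with $1\le|\alpha_i|\le2$ and $\sum_i\alpha_i=0$. For a parameter $Z\ge0$, set
$$F_i(\mathbf x)=F(\mathbf x)-b\,\omega(\mathbf x)H_i(\mathbf x)+Z\alpha_iT\,a(\mathbf x/T).$$
The average of the $F_i$ is $F$. The second term masks the next direction, and the third keeps the client gradients large.

**Lemma 6.** *Everywhere, $1/192\le\|\nabla G\|\le C\sqrt T$. The Hessian of $G$, and the gradients and Hessians of $E$ and $H_i$, have norm at most $C$. Also $|H_i|\le1$.*

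*Proof.* **Upper bounds.** The bounds for $P$ and $E$ follow by direct differentiation. From $\Theta'^2\le4\Theta$ we get $\|\nabla\varrho\|\le1$. Each $\Theta(s_t)$ has Hessian norm at most $4$ in its own block, so $\|\nabla^2\varrho\|\le C$.

For a unit vector $e$, the map $x_t\mapsto\langle e,y_t\rangle$ has gradient norm at most $1$ and Hessian norm at most $6$. These maps act on separate blocks. By the chain rule, it suffices to bound derivatives in the scalar variables $z_t$ and $p_t=\langle\eta_{i,t},y_t\rangle$, all of which lie in $[-1,1]$. The sum in $G$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. This gives the upper bounds for $G$.

For $H=H_i$, declare each index $r\in\{0,\dots,T\}$ open independently with probability $\Gamma_r=\Gamma(z_r)$. Then $H=\mathbb E\,p_{L+1}$, where $L$ is the last open index and $p_{T+1}=0$. So $|H|\le1$ and $\|\nabla_pH\|\le1$. Moreover, $H$ is multilinear in the $\Gamma_r$, and for $r<r'$,
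$$\Big|\frac{\partial H}{\partial\Gamma_r}\Big|\le2\Pi_r,\qquad\Big|\frac{\partial^2H}{\partial\Gamma_r\partial\Gamma_{r'}}\Big|\le2\Pi_{r,r'},$$
where $\Pi_r=\prod_{l>r}(1-\Gamma_l)$ and $\Pi_{r,r'}=\prod_{l>r,\,l\ne r'}(1-\Gamma_l)$.

The sums $\sum_r\Gamma_r\Pi_r$ and $\sum_{r<r'}\Gamma_r\Gamma_{r'}\Pi_{r,r'}$ add probabilities of disjoint events, so each is at most one. Together with $\Gamma'^2\le C\Gamma$, this bounds $\|\nabla_zH\|$ and the Frobenius norm of the off-diagonal part of $\nabla_z^2H$. The diagonal entries are at most $2\sup|\Gamma''|$ in absolute value. Since $H$ is linear in $p$, the bound on $\|\nabla_zH\|$ over $p\in[-1,1]^T$ also bounds the operator norm of the mixed derivatives.

**Lower bound.** The Jacobian $J_t$ of $x_t\mapsto y_t$ has eigenvalue $s_t^{-3}$ along $x_t$ and $s_t^{-1}$ on its orthogonal complement. We have
$$\nabla_{x_t}G=(r_t+B_t/4)y_t-(A_tJ_t+B_t\,\mathrm{Id})u_t,$$
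with the following nonnegative coefficients:

- $r_t=\Theta'(s_t)/(2\varrho)\le1$.
- $A_t=\Gamma(z_{t-1})\psi'(z_t)+\Gamma'(z_t)\psi(z_{t+1})$, with the second term omitted for $t=T$.
- $B_T=2\Psi'(s_T(z_T-1/4))$, and $B_t=0$ for $t<T$.

Taking the inner product with $-u_t$ gives
$$\|\nabla_{x_t}G\|\ge A_ts_t^{-3}+\tfrac34B_t-r_t.\tag{6}$$
If $z_T\ge1/2$, then $B_T=2$ and (6) gives $\|\nabla G\|\ge1/2$. So assume $z_T<1/2$. We claim that for every $t$,
$$\|\nabla_{x_t}G\|\ge r_t/2.\tag{7}$$
We may assume $r_t>0$, so that $s_t>2$ and $\|y_t\|>\sqrt3/2$. If $z_t\ge3/5$, then $A_t=B_t=0$ and (7) follows. Otherwise, the angle $\vartheta$ between $u_t$ and $x_t$ has $\cos\vartheta<1/\sqrt2$, so $\sin\vartheta\ge\cos\vartheta$. The component of $\nabla_{x_t}G$ along $x_t$ is at least $r_t\|y_t\|-(A_ts_t^{-3}+B_t)\cos\vartheta$. The orthogonal component has norm $(A_ts_t^{-1}+B_t)\sin\vartheta$. Their sum is at least $r_t\sqrt3/2$, which proves (7).

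Let $\bar s=((s_t-2)_+)_{t\le T}$. Then $r_t\ge(\bar s_t-1/T)_+/\sqrt{1+\|\bar s\|^2}$. If $\|\bar s\|\ge2$, this gives $\sum_tr_t^2\ge1/5$, and (7) finishes the proof.

Otherwise every $s_t$ is at most $4$. The first index $t$ with $z_t<1/2$ has $A_t\ge1$. Adding (6) and twice (7) gives $3\|\nabla_{x_t}G\|\ge1/64$. ∎

**Lemma 7.** *There is a universal constant $C_0\ge1$ such that:*

*(a) $F>0$, $F(0)\le5T$, $\|\nabla F\|\ge\omega/C_0$ and $\|\nabla^2F\|\le C_0\omega$.*

*(b) $\|\nabla F_i-\nabla F\|\le C_0(b+Z)\omega$ and $\|\nabla^2F_i\|\le C_0(b+Z/T)\omega$.*

*(c) $\operatorname{sign}(\alpha_i)\,\partial_wF_i\ge(Z/C_0-C_0b)\omega$.*

*(d) The family is masked, and $\omega=1$ on $\mathcal O_T$.*

*Proof.* (a) We have $G(0)=1$, so $F(0)\le5T$. Consider the positively homogeneous function
$$E_\infty=|w|+\Big(\sum_t\|x_t\|^2\Big)^{1/2}-2\big(\langle u_T,x_T\rangle-\|x_T\|/4\big)_+.$$
Clearly $|E-E_\infty|\le C$. Since $|\sqrt{\Theta(s_t)}-\|x_t\||\le3$ and the sum in $G$ lies in $[0,2T]$, we also have $|G-E_\infty|\le CT$. Hence $|G(\mathbf x)/T-E(\mathbf x/T)|\le C$. By (5), $\log\phi'$ is Lipschitz, so $\phi'(G/T)\asymp\omega$. Now apply Lemma 6 to
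$$\nabla F=\phi'(G/T)\nabla G,\qquad\nabla^2F=\phi'(G/T)\nabla^2G+T^{-1}\phi''(G/T)\nabla G\nabla G^\top.$$

(b) By (5) and Lemma 6, the gradient and Hessian of $\omega H_i$ have norm at most $C\omega$.

On $\Lambda\ge1$, the first and second derivatives of $M$ are bounded, and $|M|\le\Lambda$. In the derivatives of $a$, an undifferentiated $M$ is always multiplied by $\phi''(E)$ or $\phi'''(E)$. These vanish unless $1+\phi(E)\le3$. So the gradient and Hessian of $a$ have norm at most $C\phi'(E)$. After rescaling, $Ta(\mathbf x/T)$ has gradient norm at most $C\omega$ and Hessian norm at most $C\omega/T$.

(c) With $\Lambda=1+\phi(E)$,
$$\partial_wa=\phi'M_w+\big(\phi''M+\phi'^2M_\Lambda\big)\frac w{\sqrt{1+w^2}},\qquad(M_w,M_\Lambda)=\frac{(\Lambda^3,w^3)}{(w^2+\Lambda^2)^{3/2}}.$$
Both summands are nonnegative. If $|w|\le\Lambda$, the first is at least $\phi'/4$. If $|w|>\Lambda\ge1$, the second is at least $(\phi''+\phi'^2)/4\ge e^{-3}\phi'/4$. The other two terms of $F_i$ have $w$-derivative at most $Cb\omega$ in absolute value, which proves (c).

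(d) Let $\mathbf x\in\mathcal O_T$. The $\Psi$ term vanishes at both $\mathbf x$ and $\mathbf x/T$. So $\omega=1$, and $a(\mathbf x/T)$ is given by a formula with no hidden vectors. Also $G\ge-2T$, so $F-G$ is a fixed constant.

On $\mathcal O_t$ we further have $\Gamma(z_r)=0$ for $r\ge t$, and $\psi(z_t)=1+z_t$. After these substitutions, the only term of $F_i$ involving hidden vectors of blocks $t,\dots,T$ is
$$-\Gamma(z_{t-1})\big(1+\langle v_{i,t},y_t\rangle\big).$$
The resulting formula defines $F_i^{[t]}$. ∎

### B.3 Proof of Theorem 2

The condition on $\epsilon$ implies
$$T_0\ge1/c,\qquad\beta T_0\ge\rho/c.\tag{8}$$
We use three distributions over instances. Every instance in their supports satisfies Assumption 1, so averaging yields a fixed hard instance for each algorithm. Rescaling and adding known linear functions do not affect Lemmas 4 and 5. Put $\theta=2C_0\epsilon$.

**Instance 1: subsampling.** Set $c_1=1/(32C_0^4)$, $c_2=1/(16C_0^2)$ and $C_1=320C_0^3/c_2$. We show that every $b^\circ\in[\beta,\zeta]$ with $\beta T_0/b^\circ\ge C_1$ gives the lower bound
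$$\Omega\Big(\frac{\beta T_0}{b^\circ}\big(1+\tau(b^\circ)\big)\Big).\tag{9}$$
Take $n=N$ and
$$b=\max\{8,c_1b^\circ\},\quad Z=\frac{\rho-1}{2C_0^2},\quad h=\frac{16C_0\theta b^\circ}{c_2\beta\ell},\quad T=\Big\lfloor\frac\Delta{5\theta h}\Big\rfloor=\Big\lfloor\frac{\beta T_0}{C_1b^\circ}\Big\rfloor\ge1.$$
For small $c$, we have $b\le c_1\zeta$, $b\le8b^\circ$ and $\zeta\ge2$. Use exact gradients of
$$f_i(\mathbf x)=\theta hF_i(\mathbf x/h)+\tfrac\kappa4\alpha_iw.$$
Their average is $f=\theta hF(\cdot/h)$. Below, $\omega$ is evaluated at $\mathbf x/h$.

*Global objective.* By Lemma 7(a), the gap is at most $\Delta$ and $\|\nabla f\|\ge2\epsilon\omega$. Also $\|\nabla^2f\|\le\ell\omega\le L_0+L_1\|\nabla f\|$.

*Heterogeneity.* We have $C_0\theta b\le c_2\zeta\epsilon$, $C_0\theta Z=(\rho-1)\epsilon$, and $\zeta\epsilon\le2(\kappa+(\rho-1)\epsilon)$. By Lemma 7(b),
$$\|\nabla f_i-\nabla f\|\le\tfrac\kappa2+\big(c_2\zeta\epsilon+(\rho-1)\epsilon\big)\omega\le\kappa+(\rho-1)\|\nabla f\|.$$

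*Client smoothness.* By Lemma 7(c),
$$\|\nabla f_i\|\ge\Big(\frac\kappa4+\frac{(\rho-1)\epsilon}{C_0^2}-c_2\zeta\epsilon\Big)\omega\ge c_2\zeta\epsilon\,\omega.$$
Since $Th\ge\Delta/(10\theta)$, Lemma 7(b) and (8) give, for small $c$,
$$\|\nabla^2f_i\|\le\Big(\frac{c_2\beta\ell}2+\frac{20C_0\rho\ell}{T_0}\Big)\omega\le c_2(L_0+L_1\zeta\epsilon)\,\omega\le L_0+L_1\|\nabla f_i\|.$$

Thus Assumption 1 holds. Whenever $\mathbf x/h\in\mathcal O_T$, we have $\|\nabla f(\mathbf x)\|\ge2\epsilon$. Lemma 5 and the bound $\tau(b)\ge c_1^2\tau(b^\circ)$ from Lemma 3 now give (9).

**Instance 2: noise.** Suppose $b:=\sigma/(C_0\theta)\ge16$. Take
$$m=\lfloor b^2/128\rfloor,\quad n=2m,\quad Z=0,\quad h=C_0\theta/\ell,\quad T=\lfloor\Delta/(5\theta h)\rfloor=\Omega(T_0).$$
Every client has the objective $f=\theta hF(\cdot/h)$. As above, it has gap at most $\Delta$ and is $(L_0,L_1)$-smooth. A query returns $\theta\nabla F_\iota(\mathbf x/h)$ for a fresh uniform index $\iota\in[n]$. This is unbiased, and by Lemma 7(b) its error is always at most $\sigma$.

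Condition on the seed, the sampled sets and all indices $\iota$. Order the queries by round, client and local step, and allow each to depend on all earlier ones. Label them in consecutive groups of $m$. Since $b^2V_n(m)\ge b^2/(2m)\ge64$, Lemma 4 applies whenever $RSI\le Tm$. This gives the lower bound $\Omega(T_0\sigma^2/(SI\epsilon^2))$.

**Instance 3: the first gradient.** Suppose $\kappa\ge\rho\epsilon$. Take $T=1$, $n=N$ and $b=\kappa/(4\epsilon)\ge\zeta/8\ge8$. In place of the chain, use
$$G=s_1/2-\langle u_1,x_1\rangle,\qquad F=\phi(G),\qquad F_i=F-b\langle\eta_{i,1},x_1\rangle.$$
Here $1/2\le\|\nabla G\|\le3/2$ and $\|\nabla^2F\|\le C\phi'(G)$. On $\mathcal O_1$ we have $G>0$, so $F_i=\text{const}+s_1/2-\langle v_{i,1},x_1\rangle$. The family is therefore masked.

Set $f_i=4\epsilon hF_i(\cdot/h)$ with $h=4C\epsilon/\ell$. Then $\|\nabla f\|\ge2\epsilon\phi'(G)$ and $\|\nabla^2f\|\le\ell\phi'(G)$, so $f$ is $(L_0,L_1)$-smooth. Each $f_i$ has the same Hessian as $f$, and $\|\nabla F_i\|\ge b-3/2\ge\|\nabla F\|$. So each $f_i$ is also $(L_0,L_1)$-smooth. Finally, $\|\nabla f_i-\nabla f\|=\kappa$, and the gap is at most $20\epsilon h\le\Delta$ by (8).

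Since $\|\nabla f(\mathbf x)\|\ge2\epsilon$ whenever $\mathbf x/h\in\mathcal O_1$, Lemmas 5 and 3 give the lower bound $\Omega(\tau(\zeta))$.

**Combining the instances.** By (8), we may take $b^\circ=\beta$ in (9), which gives $\Omega(T_0)$. This also covers the noise term when $\sigma<16C_0\theta$. Otherwise Instance 2 covers it.

If $\kappa<\rho\epsilon$, then $\zeta<2\rho$. By (8), the bound (9) then applies to every $b^\circ\in[\beta,\zeta]$. The choices $b^\circ=b_*$ and $b^\circ=\zeta$ give $\Omega(T_0\chi)$ and $\Omega(\tau(\zeta))$.

If $\kappa\ge\rho\epsilon$, Instance 3 gives $\Omega(\tau(\zeta))$. Either (9) applies at $b^\circ=b_*$ and gives $\Omega(T_0\chi)$, or $\beta T_0/b_*<C_1$. In the latter case $T_0\chi\le C_1\tau(b_*)\le C_1\tau(\zeta)$.

Each of the four terms of $R_\star$ is therefore a lower bound up to a universal constant. The largest of them is at least $R_\star/4$, which proves the theorem. ∎
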